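\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Class}{\mathfrak{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Minimax-Optimal Best Response Algorithms\\ for Time-Varying Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how closely $N$ agents can follow the Nash equilibrium of a strongly monotone game whose costs change in every episode. Let $m$ be the monotonicity parameter, $L$ the Lipschitz constant of an agent's gradient in the other agents' actions, and $\rho=L\sqrt{N-1}/m$. Wang, Shen, Zavlanos and Johansson proved that, for $\rho<1$, best response has tracking error at most $\mathcal{O}(1)+V_T/(1-\rho)^2$, where $V_T$ is the squared path length of the equilibrium. We first show that a proximal term removes the restriction on $\rho$ and replaces $\rho$ by $\rho/\sqrt{1+\rho^2}$ in this bound. The resulting constant, of order $\rho^4$, is exactly the minimax constant for algorithms that query each game in a single round, even if they are centralized and randomized. Next, we show that agents who also evaluate their previous cost at the current actions attain the constant $(2+5\rho/2)^2$, and that revisiting all past costs cannot give less than $(1+\rho)^2$. Finally, we reduce the term $\sqrt{TV_T}$ in the known dynamic regret bound to $V_T$. Closed-form examples illustrate the results.
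\end{abstract}

\section{Introduction}
In markets and networks, self-interested agents interact repeatedly while demands and prices drift. Such an interaction is a sequence of convex games. If every game is strongly monotone, it has a single Nash equilibrium \cite{rosen}, and a learning rule can be judged by its tracking error, the cumulative squared distance to this moving point. Each agent also cares about its dynamic regret, the total amount it could have saved by responding optimally in every episode.

Most guarantees for time-varying games concern gradient methods; see \cite{duvocelle,yan} for strongly monotone games and \cite{zhang,anagnostides} for zero-sum games. Two results bound the tracking error linearly in the squared path length $V_T$ of the equilibrium. Wang et al.\ \cite{wang} show that best response has error $\mathcal{O}(1)+V_T/(1-\rho)^2$, provided that the coupling ratio $\rho=L\sqrt{N-1}/m$ is below one. Hadiji, Sachs and Guzm\'an \cite{hadiji} prove the corresponding bound for every contractive algorithm. For projected gradient descent their constant is of order $(L_F/m)^4$, where $L_F$ is the Lipschitz constant of the whole pseudo-gradient, which need not be finite in the setting of \cite{wang}. They also exhibit a contractive algorithm for which their analysis is tight. This leaves open what the best algorithm can achieve.

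In this paper, we answer that question for all $\rho>0$. The answer depends on whether a past cost may be evaluated at new actions. If it may not, we prove that the optimal coefficient of $V_T$ is exactly
\begin{equation}\label{eq:exact}
\frac{1}{(1-q)^2}=(1+\rho^2)\big(\rho+\sqrt{1+\rho^2}\big)^2,
\end{equation}
where $q=\rho/\sqrt{1+\rho^2}$, and that a proximal best response attains it. In particular, momentum, optimism, randomization and central coordination are all unable to lower the order $\rho^4$. If past costs may be revisited, the optimal coefficient lies between $(1+\rho)^2$ and $6.25(1+\rho)^2$, and it suffices that each agent keeps one previous cost function. For both algorithms, we also improve the dynamic regret bound $\mathcal{O}(W_{i,T}+\sqrt{TV_T})$ of \cite{wang} to $\mathcal{O}(1+W_{i,T}+V_T)$, where $W_{i,T}$ is the variation of the cost of agent $i$.

Our update rules build on methods for fixed games. Proximal best responses are classical \cite{facchinei} and have recently been studied under strong monotonicity in \cite{yoon}. The factor $q$ has the same form as the forward-backward rate of Chen and Rockafellar \cite{chen}. Our second rule adapts the reflection of Malitsky and Tam \cite{malitsky} and its nonlinear version \cite{morin}. Corrected best responses with step sizes that depend only on the coupling appear in \cite{latafat,luo}, and \cite{luo} proves a communication lower bound for span methods on fixed saddle problems. In time-varying bilinear games, Feng et al.\ \cite{feng} found that extragradient, which evaluates each game twice, can succeed where optimistic gradient fails. Our results give a separation of this kind between entire classes of algorithms. The lower bounds use the chain technique of \cite{nemirovski}, which was applied to time-varying minimization in \cite{madden}, and a reduction of adaptive queries to Gaussian ones in the spirit of \cite{chewi}. The main new ingredient is a chain of changing skew couplings whose equilibrium always drifts in the direction that is still hidden.

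Section~\ref{sec:problem} sets up the games, the algorithms and the feedback models. Section~\ref{sec:static} treats a fixed game, and Section~\ref{sec:tv} bounds the tracking error and the dynamic regret. Section~\ref{sec:lower} proves the lower bounds. Examples follow in Section~\ref{sec:examples} and closing comments in Section~\ref{sec:conclusion}.

\section{Preliminaries and Problem Definition}\label{sec:problem}
\subsection{Online Convex Games}
A game $\G$ has $N\ge2$ agents. Agent $i$ picks $x_i$ from a nonempty compact convex subset $\X_i$ of a Euclidean space and pays $\C_i(x_i,x_{-i})$, where $x_{-i}$ lists the remaining actions. We write $\X=\prod_i\X_i$. Each $\C_i$ is continuous on $\X$ and has a continuous partial gradient $\nabla_i\C_i$ in $x_i$. The pseudo-gradient is $F=(\nabla_i\C_i)_{i=1}^N$.

For $m,L>0$, let $\Class(m,L)$ be the class of games such that, for all $x,x'\in\X$ and all $i$,
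\begin{align}
&\ip{F(x)-F(x')}{x-x'}\ge m\|x-x'\|^2,\label{eq:mono}\\
&\|\nabla_i\C_i(x)-\nabla_i\C_i(x_i,x'_{-i})\|\le L\|x_{-i}-x'_{-i}\|.\label{eq:lip}
\end{align}
These are the assumptions of \cite{wang} without the requirement $m>L\sqrt{N-1}$. No Lipschitz condition in the agent's own action is imposed. We set
\begin{equation*}
\ell=L\sqrt{N-1},\qquad \rho=\frac{\ell}{m},\qquad q=\frac{\rho}{\sqrt{1+\rho^2}}.
\end{equation*}
By \eqref{eq:mono}, each $\C_i(\cdot,x_{-i})$ is $m$-strongly convex. The game has a unique Nash equilibrium $x^*$ \cite{rosen}, characterized by
\begin{equation}\label{eq:ne}
\ip{F(x^*)}{x-x^*}\ge0\quad\text{for all }x\in\X.
\end{equation}

\subsection{Problem Definition}
In episode $t$ the agents play $x_t\in\X$ in a game $\G_t$ with costs $\C_{i,t}$, pseudo-gradient $F_t$ and equilibrium $x_t^*$. They learn their costs only afterwards. Let
\begin{equation*}
\gap_{i,t}(x)=\C_{i,t}(x)-\min_{y\in\X_i}\C_{i,t}(y,x_{-i}).
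\end{equation*}
Following \cite{wang}, the tracking error and the dynamic regret are
\begin{equation*}
\Err(T)=\sum_{t=1}^T\|x_t-x_t^*\|^2,\quad \DR_i(T)=\sum_{t=1}^T\gap_{i,t}(x_t).
\end{equation*}
With $\Delta_t=x_{t+1}^*-x_t^*$ and $w_{i,t}=\sup_{\X}|\C_{i,t+1}-\C_{i,t}|$, the equilibrium variation and the function variation are
\begin{equation*}
V_T=\sum_{t=1}^T\|\Delta_t\|^2,\qquad W_{i,T}=\sum_{t=1}^T w_{i,t}.
\end{equation*}

We study updates of the form
\begin{align}\label{eq:update}
x_{i,t+1}=\mathop{\rm arg\,min}_{y\in\X_i}\Big\{&\C_{i,t}(y,x_{-i,t})+\ip{p_{i,t}}{y}\nonumber\\
&+\frac{\lambda_t}{2}\|y-x_{i,t}\|^2\Big\}.
\end{align}
The algorithm of \cite{wang} has $\lambda_t=0$ and $p_t=0$. The \emph{proximal best response} has $\lambda_t>0$ and $p_t=0$. To define the second algorithm, let
\begin{equation}\label{eq:xi}
\xi_{i,t}=\nabla_i\C_{i,t}(x_{t+1})-\nabla_i\C_{i,t}(x_{i,t+1},x_{-i,t})
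\end{equation}
be the gradient error that agent $i$ makes by treating the others as frozen, and let $\xi_0=0$. The \emph{reflected best response} has $p_t=\xi_{t-1}$. Both terms of $\xi_{i,t-1}$ use the previous cost $\C_{i,t-1}$. In either algorithm, an agent uses only its own costs and the observed actions, and solves one convex problem per episode.

Lower bounds require a model of the information that is used. If whole cost functions could be pooled, the agents would simply play $x_{t+1}=x_t^*$. Fix an integer $J\ge1$. In episode $t$, a \emph{$J$-probe algorithm} selects $J$ profiles in $\X$, one of which is the action $x_t$, as measurable functions of all earlier feedback and of its own randomness. For each selected profile $z$ and each agent $i$, it then receives
\begin{itemize}
\item the function $\C_{i,t}(\cdot,z_{-i})$, under \emph{current feedback};
\item the functions $\C_{i,\tau}(\cdot,z_{-i})$ for all $\tau\le t$, under \emph{recall feedback}.
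\end{itemize}
The algorithm may be centralized and may store everything it has received. Current feedback covers plain, damped and proximal best responses, as well as gradient, mirror descent and optimistic gradient methods. The reflected best response uses recall feedback with $J=1$ and $\tau\in\{t-1,t\}$.

For fixed $N,m,L,J$, call $c$ achievable if, for every choice of action sets, there are a $J$-probe algorithm and a constant $A$ with
\begin{equation*}
\Ex\,\Err(T)\le A+c\,V_T
\end{equation*}
for all $T$ and all sequences in $\Class(m,L)$. Let $\Gamma_{\rm cur}$ and $\Gamma_{\rm rec}$ be the infima of the achievable $c$ under the two kinds of feedback. Our aim is to determine these constants.

\section{Time-Invariant Games}\label{sec:static}
This section shows that both algorithms converge linearly in every fixed game of $\Class(m,L)$. We keep the time index on the game, so that the one-step inequalities can be reused later, and write
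\begin{equation*}
u_t=x_t-x_t^*,\quad v_t=x_{t+1}-x_t^*,\quad s_t=\|x_{t+1}-x_t\|,
\end{equation*}
with $s_0=0$. Note the identity
\begin{equation}\label{eq:three}
2\ip{x_{t+1}-x_t}{v_t}=\|v_t\|^2+s_t^2-\|u_t\|^2.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\G_t\in\Class(m,L)$ and $x_t\in\X$, and let $x_{t+1}$ be given by \eqref{eq:update} with any $\lambda_t\ge0$ and $p_t$. Put $g_t=\xi_t-p_t-\lambda_t(x_{t+1}-x_t)$. Then
\begin{align}
\|\xi_t\|&\le\ell s_t,\label{eq:a}\\
m\|v_t\|^2&\le\ip{g_t}{v_t},\label{eq:b}\\
\gap_{i,t}(x_{t+1})&\le\|g_{i,t}\|^2/(2m).\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Squaring \eqref{eq:lip} and summing over $i$ counts each block of $x_{t+1}-x_t$ exactly $N-1$ times, which gives \eqref{eq:a}. By \eqref{eq:xi}, the optimality condition of \eqref{eq:update} reads
\begin{equation}\label{eq:opt}
\ip{\nabla_i\C_{i,t}(x_{t+1})-g_{i,t}}{y-x_{i,t+1}}\ge0,\quad y\in\X_i.
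\end{equation}
Taking $y=x_{i,t}^*$ and summing yields $\ip{F_t(x_{t+1})}{v_t}\le\ip{g_t}{v_t}$. The left side is at least $m\|v_t\|^2$ by \eqref{eq:mono} and \eqref{eq:ne}, so \eqref{eq:b} holds. Finally, strong convexity and \eqref{eq:opt} give, for $y\in\X_i$,
\begin{align*}
&\C_{i,t}(y,x_{-i,t+1})-\C_{i,t}(x_{t+1})\\
&\quad\ge\ip{g_{i,t}}{y-x_{i,t+1}}+\frac m2\|y-x_{i,t+1}\|^2\ge-\frac{\|g_{i,t}\|^2}{2m},
\end{align*}
which is \eqref{eq:c}.
\end{proof}

\begin{proposition}\label{prop:prox}
Suppose that $\G_t=\G\in\Class(m,L)$ for all $t$. Then the proximal best response with $\lambda_t=m\rho^2$ satisfies
\begin{equation*}
\|x_T-x^*\|\le q^{T-1}\|x_1-x^*\|.
\end{equation*}
\end{proposition}
\begin{proof}
Multiply \eqref{eq:b} by $2/\lambda_t$, and use \eqref{eq:three}, \eqref{eq:a} and $\ell/\lambda_t=1/\rho$. This gives
\begin{align*}
\frac{2}{\rho^2}\|v_t\|^2&\le\frac2\rho s_t\|v_t\|-s_t^2+\|u_t\|^2-\|v_t\|^2\\
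&\le\frac1{\rho^2}\|v_t\|^2+\|u_t\|^2-\|v_t\|^2.
\end{align*}
Since $1+\rho^{-2}=q^{-2}$, we obtain
\begin{equation}\label{eq:contract}
\|v_t\|\le q\|u_t\|.
\end{equation}
In a fixed game $v_t=u_{t+1}$, and the claim follows by induction.
\end{proof}

We always have $q<\min\{\rho,1\}$, so this rate is better than the rate $\rho$ in \cite[Prop.~1]{wang}. For large $\rho$, however, the weight $m\rho^2$ makes the agents slow, and $1-q$ is about $1/(2\rho^2)$. Reflection compensates each error $\xi_t$ one episode later and allows a weight of order $m\rho$.

\begin{proposition}\label{prop:refl}
Suppose that $\G_t=\G\in\Class(m,L)$ for all $t$. Then the reflected best response with $\lambda_t=\lambda=5\ell/2$ satisfies
\begin{equation*}
\|x_T-x^*\|^2\le\frac53\Big(1+\frac1{2\rho+4}\Big)^{-(T-1)}\|x_1-x^*\|^2.
\end{equation*}
\end{proposition}
\begin{proof}
Let $k=\lambda/m=5\rho/2$ and define
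\begin{equation*}
\Phi_t(u)=\|u\|^2-\frac2\lambda\ip{\xi_{t-1}}{u}+\frac25s_{t-1}^2.
\end{equation*}
By \eqref{eq:a}, every vector $u$ satisfies
\begin{equation}\label{eq:young}
\frac2\lambda|\ip{\xi_{t-1}}{u}|\le\frac45s_{t-1}\|u\|\le\frac25\big(s_{t-1}^2+\|u\|^2\big),
\end{equation}
and therefore
\begin{equation}\label{eq:sandwich}
\frac35\|u\|^2\le\Phi_t(u)\le\frac75\|u\|^2+\frac45s_{t-1}^2.
\end{equation}
Multiply \eqref{eq:b} by $2/\lambda$, and use \eqref{eq:three} and $v_t=u_t+(x_{t+1}-x_t)$ to get
\begin{align*}
\frac2k\|v_t\|^2\le{}&\frac2\lambda\ip{\xi_t}{v_t}-\frac2\lambda\ip{\xi_{t-1}}{u_t}+\|u_t\|^2-\|v_t\|^2\\
&-s_t^2-\frac2\lambda\ip{\xi_{t-1}}{x_{t+1}-x_t}.
\end{align*}
By \eqref{eq:young}, the last term is at most $\frac25(s_{t-1}^2+s_t^2)$. Rearranging,
\begin{equation}\label{eq:energy}
\Phi_{t+1}(v_t)+\frac2k\|v_t\|^2+\frac15s_t^2\le\Phi_t(u_t).
\end{equation}
By \eqref{eq:sandwich}, the sum $\frac2k\|v_t\|^2+\frac15s_t^2$ is at least $\min\{\frac4{7\rho},\frac14\}\Phi_{t+1}(v_t)$, hence at least $\Phi_{t+1}(v_t)/(2\rho+4)$. In a fixed game $v_t=u_{t+1}$. We iterate from $\Phi_1(u_1)=\|u_1\|^2$ and apply the lower bound in \eqref{eq:sandwich}.
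\end{proof}

\section{Time-Varying Games}\label{sec:tv}
We now let the costs change arbitrarily between episodes. The derivation of \eqref{eq:contract} used only the game $\G_t$. The derivation of \eqref{eq:energy} used only $\G_t$ and the bound $\|\xi_{t-1}\|\le\ell s_{t-1}$, which concerns the single game $\G_{t-1}$. Both inequalities therefore remain valid. We begin with the tracking error.

\begin{theorem}\label{thm:prox}
Let $\rho>0$ be arbitrary. Suppose that $\G_t\in\Class(m_t,L_t)$ and $L_t\sqrt{N-1}/m_t\le\rho$ for all $t$. Then the proximal best response with $\lambda_t=m_t\rho^2$ satisfies
\begin{equation*}
\Err(T)\le\frac{\|x_1-x_1^*\|^2}{1-q}+\frac{V_T}{(1-q)^2}.
\end{equation*}
\end{theorem}
\begin{proof}
We may increase $L_t$ to $\rho m_t/\sqrt{N-1}$. Since $u_{t+1}=v_t-\Delta_t$, inequality \eqref{eq:contract} and convexity of the square give
\begin{equation*}
\|u_{t+1}\|^2\le\big(q\|u_t\|+\|\Delta_t\|\big)^2\le q\|u_t\|^2+\frac{\|\Delta_t\|^2}{1-q}.
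\end{equation*}
As in \cite{wang,hadiji}, summation yields $\Err(T)-\|u_1\|^2\le q\,\Err(T)+V_T/(1-q)$, which is the claim.
\end{proof}

Theorem~\ref{thm:prox} is the bound of \cite[Thm.~1]{wang} with the smaller number $q$ in place of $\rho$, and it holds at any coupling strength. For large $\rho$ its constant is about $4\rho^4$. The next result lowers the exponent to two.

\begin{theorem}\label{thm:refl}
Suppose that $\G_t\in\Class(m,L)$ for all $t$. Then the reflected best response with $\lambda_t=5\ell/2$ satisfies
\begin{equation*}
\Err(T)\le\Big(1+\frac{5\rho}2\Big)\|x_1-x_1^*\|^2+\Big(2+\frac{5\rho}2\Big)^2V_T.
\end{equation*}
Moreover, $S_T=\sum_{t=1}^Ts_t^2$ satisfies
\begin{equation}\label{eq:moves}
S_T\le25\Big(\|x_1-x_1^*\|^2+\Big(2+\frac{5\rho}4\Big)V_T\Big).
\end{equation}
\end{theorem}
\begin{proof}
Keep $\lambda$, $k$ and $\Phi_t$ from Proposition~\ref{prop:refl}. Substituting $v_t=u_{t+1}+\Delta_t$, we have
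\begin{align*}
&\Phi_{t+1}(v_t)+\frac2k\|v_t\|^2=\Phi_{t+1}(u_{t+1})+\frac2k\|u_{t+1}\|^2\\
&\qquad+\Big(1+\frac2k\Big)\big(2\ip{u_{t+1}}{\Delta_t}+\|\Delta_t\|^2\big)-\frac2\lambda\ip{\xi_t}{\Delta_t}.
\end{align*}
By \eqref{eq:a}, $\frac2\lambda\ip{\xi_t}{\Delta_t}\le\frac45s_t\|\Delta_t\|\le\frac4{25}s_t^2+\|\Delta_t\|^2$. Hence \eqref{eq:energy} implies
\begin{align*}
&\Phi_{t+1}(u_{t+1})+\frac2k\big(\|u_{t+1}\|^2+\|\Delta_t\|^2\big)+\frac{s_t^2}{25}\\
&\qquad\le\Phi_t(u_t)+\frac2k(k+2)\|u_{t+1}\|\|\Delta_t\|.
\end{align*}
Let $Y_T=\sum_{t=1}^T\|u_{t+1}\|^2$. We sum over $t$, drop $\Phi_{T+1}\ge0$ and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:master}
\frac2k(Y_T+V_T)+\frac{S_T}{25}\le\|u_1\|^2+\frac2k(k+2)\sqrt{Y_TV_T}.
\end{equation}
Inserting $(k+2)\sqrt{Y_TV_T}\le\frac12Y_T+\frac12(k+2)^2V_T$ gives $Y_T\le k\|u_1\|^2+(k+2)^2V_T$. The first claim follows because $\Err(T)\le\|u_1\|^2+Y_T$. Inserting instead $(k+2)\sqrt{Y_TV_T}\le Y_T+\frac14(k+2)^2V_T$ into \eqref{eq:master} gives $S_T/25\le\|u_1\|^2+(2+k/2)V_T$, which is \eqref{eq:moves}.
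\end{proof}

The weight in Theorem~\ref{thm:refl} does not require knowledge of $m$. The bound also contains no function variation. The reason is that $\xi_{t-1}$ compares two gradients of the same game, whereas the usual optimistic correction $F_t(x_t)-F_{t-1}(x_{t-1})$ mixes two games. We turn next to the dynamic regret.

\begin{theorem}\label{thm:regret}
Suppose that $\G_t\in\Class(m,L)$ for all $t$. Then the algorithms of Theorems~\ref{thm:prox} and~\ref{thm:refl} satisfy, for every $i$,
\begin{align*}
\DR_i(T)&\le\gap_{i,1}(x_1)+2W_{i,T}+B_T\\
&=\mathcal{O}(1+W_{i,T}+V_T),
\end{align*}
where $B_T=2m\rho^2(1+\rho)^2\Err(T)$ for the proximal rule and $B_T=\frac{81}8m\rho^2S_T$ for the reflected rule. If $\rho<1$, the same holds for the plain best response with $B_T=2m\rho^2\Err(T)$.
\end{theorem}
\begin{proof}
Replacing $\C_{i,t}$ by $\C_{i,t+1}$ changes each of the two terms of the gap by at most $w_{i,t}$. Together with \eqref{eq:c}, this gives
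\begin{equation*}
\gap_{i,t+1}(x_{t+1})\le2w_{i,t}+\|g_t\|^2/(2m).
\end{equation*}
It thus suffices to show that $\sum_{t\le T}\|g_t\|^2\le2mB_T$.

For the proximal rule, $s_t\le\|u_t\|+\|v_t\|\le2\|u_t\|$, so $\|g_t\|\le(\ell+m\rho^2)s_t\le2m\rho(1+\rho)\|u_t\|$. For the reflected rule, $\|g_t\|\le\frac72\ell s_t+\ell s_{t-1}$, and Minkowski's inequality gives $\sum_{t\le T}\|g_t\|^2\le\frac{81}4\ell^2S_T$. The order of $B_T$ then follows from Theorems~\ref{thm:prox} and~\ref{thm:refl}.

For the plain rule with $\rho<1$, Theorem~1 of \cite{wang} and its proof give $\|v_t\|\le\rho\|u_t\|$ and $\Err(T)=\mathcal{O}(1+V_T)$. Here $\|g_t\|=\|\xi_t\|\le2\ell\|u_t\|$, which finishes the proof.
\end{proof}

If $D$ is the diameter of $\X$, then $V_T\le D\sqrt{TV_T}$. For $V_T=T^b$ with $b<1$, Theorem~\ref{thm:regret} replaces the term $T^{(1+b)/2}$ of \cite[Thm.~2]{wang} by $T^b$. It also dispenses with Lipschitz continuity of the costs in $x_{-i}$.

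\begin{remark}
(Function variation alone suffices). Let $b$ be the profile of plain best responses to $x=x_{t+1}^*$ in $\G_t$. By \eqref{eq:a} and \eqref{eq:b}, $\|b-x_t^*\|\le\rho\|b-x\|$. By strong convexity, $\frac m2\|b_j-x_j\|^2\le\gap_{j,t}(x)\le2w_{j,t}$. Therefore
\begin{equation*}
V_T\le\frac{4(1+\rho)^2}{m}\sum_jW_{j,T},
\end{equation*}
and $\DR_i(T)=\mathcal{O}(1+\sum_jW_{j,T})$. This linear order is optimal. Take $\C_{i,t}(x)=\frac m2(x_i-\theta_t)^2$ on $[-1,1]$, where $\theta_1,\dots,\theta_n$ are independent uniform signs and $\theta_t=\theta_n$ afterwards. For $T\ge n$, every algorithm has $\Ex\,\DR_i(T)\ge mn/2$, while $W_{j,T}\le2mn$.
\end{remark}

\section{Lower Bounds for Time-Varying Games}\label{sec:lower}
This section shows that the constant of Theorem~\ref{thm:prox} is exactly optimal under current feedback, and that the constant of Theorem~\ref{thm:refl} is optimal up to a factor $6.25$ under recall feedback. We first build $n$ games whose feedback uncovers one new direction per episode. We then hide these directions by a random rotation, and finally repeat the construction.

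Let $e_1,\dots,e_{n+1}$ be the standard basis of $\R^{n+1}$, and let $E_t={\rm span}(e_1,\dots,e_t)$, with $E_0=\{0\}$. The two kinds of feedback are treated together by setting
\begin{equation*}
\begin{array}{llll}
\text{current:}&\gamma=q,&a=m,&\mathcal{T}_t=\{t\};\\[2pt]
\text{recall:}&\gamma=\frac{\rho}{1+\rho},&a=m+\ell,&\mathcal{T}_t=\{1,\dots,t\}.
\end{array}
\end{equation*}
Put $\bar\gamma=\sqrt{1-\gamma^2}$, $\delta=1/n$, $h_{n+1}=e_{n+1}$ and, for $t\le n$,
\begin{equation*}
h_t=\bar\gamma e_t+\gamma h_{t+1},\qquad y_t=\delta(h_1+\dots+h_t).
\end{equation*}
Each $h_t$ is a unit vector orthogonal to $E_{t-1}$, so $\|y_t\|\le1$. For $\tau\le t$ we have $h_\tau-\gamma^{t-\tau}h_t\in E_{t-1}$. Consequently,
\begin{equation}\label{eq:rt}
y_t-r_th_t\in E_{t-1},\qquad r_t=\delta\,\frac{1-\gamma^t}{1-\gamma},
\end{equation}
and $r_t$ is the distance from $y_t$ to $E_{t-1}$.

\begin{lemma}\label{lem:chain}
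There are matrices $K_1,\dots,K_n$ of spectral norm at most one, skew-symmetric in the case of current feedback, such that, with $b_t=(aI+\ell K_t)y_t$,
\begin{equation}\label{eq:chain}
K_\tau E_{t-1}\subseteq E_t,\quad b_\tau\in E_t\quad\text{for all }t\le n,\ \tau\in\mathcal{T}_t.
\end{equation}
\end{lemma}
\begin{proof}
For current feedback, take
\begin{equation*}
K_t=e_th_{t+1}^\top-h_{t+1}e_t^\top.
\end{equation*}
The vectors $e_t$ and $h_{t+1}$ are orthonormal and orthogonal to $E_{t-1}$. Thus $K_t$ is skew-symmetric, has norm one and vanishes on $E_{t-1}$. Since $K_th_t=\gamma e_t-\bar\gamma h_{t+1}$ and $\gamma=\rho\bar\gamma$, we get
\begin{equation*}
(I+\rho K_t)h_t=(\bar\gamma+\rho\gamma)e_t.
\end{equation*}
By \eqref{eq:rt}, $b_t=m(I+\rho K_t)y_t$ lies in $E_t$.

For recall feedback, take $K_t=-\Lambda$ for all $t$, where
\begin{equation*}
\Lambda=\sum_{j=1}^{n-1}e_{j+1}e_j^\top+e_{n+1}h_n^\top.
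\end{equation*}
This matrix sends the orthonormal system $e_1,\dots,e_{n-1},h_n$ to $e_2,\dots,e_{n+1}$ and vanishes on its orthogonal complement. Hence $\|\Lambda\|=1$ and $\Lambda E_{t-1}\subseteq E_t$ for $t\le n$. Downward induction from $\Lambda h_n=h_{n+1}$ gives $\Lambda h_t=h_{t+1}$, so $(I-\gamma\Lambda)h_t=\bar\gamma e_t$. As $aI+\ell K_\tau=a(I-\gamma\Lambda)$, we obtain $b_\tau=a\bar\gamma\delta(e_1+\dots+e_\tau)\in E_\tau$.
\end{proof}

Let $H=\R^{(n+1)\times M}$ with the Frobenius inner product, and let each $\X_i$ be the unit ball of $H$. Fix a unit vector $\omega\in\R^M$, and let $U$ be a uniformly (Haar) distributed orthogonal transformation of $H$. For $y\in\R^{n+1}$ and $z\in H$, write $\hat y=U(y\omega^\top)$ and $\hat K_tz=U(K_t\,U^{-1}z)$, where $K_t$ acts by left multiplication. Define
\begin{equation}\label{eq:hard}
\C_{i,t}(x)=\frac a2\|x_i\|^2+\Big\langle x_i,\frac{\ell}{N-1}\hat K_t\sum_{j\ne i}x_j-\hat b_t\Big\rangle.
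\end{equation}
These games belong to $\Class(m,L)$. Indeed, \eqref{eq:lip} follows from $\|\hat K_t\|\le1$ and the Cauchy--Schwarz inequality. The Jacobian of $F_t$ is
\begin{equation*}
aI+\frac{\ell}{N-1}(\mathbf 1\mathbf 1^\top-I_N)\otimes\hat K_t.
\end{equation*}
Its second term is skew-symmetric when $a=m$ and has norm at most $\ell$ when $a=m+\ell$, so \eqref{eq:mono} holds in both cases. By the choice of $b_t$, $F_t$ vanishes at $(\hat y_t,\dots,\hat y_t)\in\X$, which is therefore $x_t^*$.

\begin{lemma}\label{lem:hide}
Let $\eta=NJn(n+1)/M$. On the games \eqref{eq:hard}, every $J$-probe algorithm with the corresponding feedback satisfies
\begin{equation*}
\Ex\|x_{i,t}-\hat y_t\|^2\ge(1-\eta)r_t^2\quad\text{for all }i\text{ and }t\le n.
\end{equation*}
\end{lemma}
\begin{proof}
After conditioning on its randomness, we may assume that the algorithm is deterministic. We write $P_Z$ for the orthogonal projection onto a subspace $Z$. For a subspace $R\subseteq\R^M$, let
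\begin{equation*}
Z(t,R)=\{y\omega^\top+B:\ y\in E_t,\ \text{all rows of }B\text{ lie in }R\}.
\end{equation*}
We use two consequences of the invariance of Haar measure. Let $Q$ be a uniform linear isometry between Euclidean spaces of equal dimension. First, for a fixed unit vector $z$, the vector $Q^{-1}z$ is uniform on the unit sphere. Second, given $Q^{-1}z$, or given the restriction of $Q$ to a fixed subspace, $Q$ is uniform among the isometries consistent with this information.

We construct an observer who knows at least as much as the algorithm. Before episode $t$, the following will hold.
\begin{enumerate}
\item[(i)] The observer knows a subspace $R$, the restriction of $U$ to $Z=Z(t-1,R)$, and all earlier feedback.
\item[(ii)] Given the observer's knowledge, $U$ maps $Z^\perp$ onto $(UZ)^\perp$ by a uniform isometry.
\end{enumerate}
For $t=1$ this is true with $R=\{0\}$.

By (i), the observer knows the $NJ$ vectors of $H$ that make up the profiles selected in episode $t$. We process them one at a time. Let $z$ be the next vector, and let $z'$ be its component orthogonal to $UZ$. Draw an independent standard Gaussian matrix $G'\in H$. Set $G=G'$ if $z'=0$, and otherwise set
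\begin{equation*}
G=P_ZG'+\|P_{Z^\perp}G'\|\,\frac{U^{-1}z'}{\|z'\|}.
\end{equation*}
By (ii), the last fraction is uniform on the unit sphere of $Z^\perp$, and it is independent of $G'$. So $G$ is standard Gaussian given the observer's knowledge. Moreover, $U^{-1}z\in Z+\R G$ almost surely.

Reveal $G$ to the observer. This discloses $U^{-1}z'$ and, apart from that, only randomness independent of $U$. Then enlarge $R$ by the rows of $G$, and reveal $U$ on the new space $Z(t-1,R)$. This space contains the old $Z$ and $G$, hence also $U^{-1}z'$. Thus (i) and (ii) are preserved.

Let $R_t$ be the subspace reached after all $NJ$ vectors. For each of them, $U^{-1}z$ is known and lies in $Z(t-1,R_t)$. Left multiplication keeps the rows of a matrix inside $R_t$. By \eqref{eq:chain}, both $K_\tau U^{-1}z$ and $b_\tau\omega^\top$ therefore lie in $Z(t,R_t)$ for $\tau\in\mathcal{T}_t$. We now reveal $U$ on $Z(t,R_t)$. This determines every $\hat K_\tau z$ and $\hat b_\tau$, and with them the feedback of episode $t$. So (i) and (ii) hold before episode $t+1$.

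Each matrix $G$ is standard Gaussian given its predecessors, so these matrices are independent. Hence $R_t$ is spanned by at most $NJn(n+1)$ independent standard Gaussian vectors of $\R^M$, and rotation invariance gives $\Ex\|P_{R_t}\omega\|^2\le\eta$. The linear map $B\mapsto P_{E_{t-1}^\perp}BP_{R_t^\perp}$ has norm at most one. It vanishes on $Z(t-1,R_t)$, which contains $U^{-1}x_{i,t}$. Applying it to $y_t\omega^\top-U^{-1}x_{i,t}$ and using \eqref{eq:rt}, we find
\begin{equation*}
\|x_{i,t}-\hat y_t\|^2\ge r_t^2\big(1-\|P_{R_t}\omega\|^2\big).
\end{equation*}
Taking expectations proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $m,L>0$, $J\ge1$, $\varepsilon>0$ and one of the two kinds of feedback. There is a random infinite sequence of quadratic games in $\Class(m,L)$, on unit balls of a fixed finite dimension, such that $V_T$ is nonrandom, $V_T\to\infty$, and every $J$-probe algorithm satisfies
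\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac{\Ex\,\Err(T)}{V_T}\ge\frac1{(1-\gamma)^2}-\varepsilon.
\end{equation}
Consequently,
\begin{equation*}
\Gamma_{\rm cur}=\frac1{(1-q)^2},\qquad(1+\rho)^2\le\Gamma_{\rm rec}\le\Big(2+\frac{5\rho}2\Big)^2.
\end{equation*}
\end{theorem}
\begin{proof}
Divide time into cycles of $n+n^2$ episodes, and draw an independent $U$ for each cycle. The first $n$ games of a cycle are \eqref{eq:hard}. For $j=1,\dots,n^2$, game $n+j$ of the cycle has the uncoupled costs
\begin{equation*}
\frac m2\big\|x_i-(1-j/n^2)\hat y_n\big\|^2.
\end{equation*}
These games also belong to $\Class(m,L)$, and they bring the equilibrium back to the origin. Counting the initial move from the origin, a cycle contributes the nonrandom amount
\begin{equation*}
N\big(n\delta^2+\|y_n\|^2/n^2\big)\in\big[Nn\delta^2,\,N(n+1)\delta^2\big]
\end{equation*}
to the equilibrium variation.

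Condition on the rotations of all earlier cycles. The earlier games are then fixed functions, and the present rotation is still uniform. On the first $n$ episodes of the cycle, the algorithm thus acts as a $J$-probe algorithm for \eqref{eq:hard}. By Lemma~\ref{lem:hide}, the cycle contributes at least $N(1-\eta)\sum_{t\le n}r_t^2$ to the expected error. An incomplete last cycle does not affect the limit. For $\eta<1$ we conclude that
\begin{equation*}
\liminf_{T\to\infty}\frac{\Ex\,\Err(T)}{V_T}\ge\frac{1-\eta}{(1-\gamma)^2}\cdot\frac1{n+1}\sum_{t=1}^n(1-\gamma^t)^2.
\end{equation*}
The last factor tends to one as $n\to\infty$. Choosing first $n$ and then $M$ large proves \eqref{eq:lower}.

If $c$ is achievable, we average its defining inequality over this random sequence, divide by $V_T$ and let $T\to\infty$. This gives $c\ge(1-\gamma)^{-2}-\varepsilon$ for every $\varepsilon>0$. Under recall feedback, $(1-\gamma)^{-2}=(1+\rho)^2$. The upper bounds are Theorems~\ref{thm:prox} and~\ref{thm:refl}.
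\end{proof}

The games in Theorem~\ref{thm:lower} are drawn without reference to the algorithm. Repeating the last game of each cycle makes $V_T$ grow as slowly as desired, so the result also covers sublinear variation. The construction explains the value of recall as well. In the first family of Lemma~\ref{lem:chain} we have $K_te_t=-h_{t+1}$, so game $t$ would expose the hidden direction if it were probed along $e_t$. But $e_t$ is learned only from the feedback of that same game.

\begin{remark}
(Consequences for gradient methods). Suppose that each $F_t$ is $L_F$-Lipschitz. Projected gradient descent with step $m/L_F^2$ has the tracking constant $(1-\sqrt{1-m^2/L_F^2})^{-2}$ \cite[Thm.~2.1 and Ex.~2.1]{hadiji}. Our games for current feedback satisfy this Lipschitz condition with $L_F=\sqrt{m^2+\ell^2}$, for which $\sqrt{1-m^2/L_F^2}=q$. Hence that constant is exactly minimax for methods that evaluate each operator once.

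With recall, one may replace $\C_{i,t}(\cdot,x_{-i,t})$ in \eqref{eq:update} by its linearization at $x_{i,t}$ and set $\xi_t=F_t(x_{t+1})-F_t(x_t)$. Then \eqref{eq:opt} is unchanged and \eqref{eq:a} holds with $L_F$ in place of $\ell$. The proof of Theorem~\ref{thm:refl} gives the constant $(2+5L_F/(2m))^2$. Unlike a full extragradient step in every episode, this needs no additional exchange of actions.
\end{remark}

\section{Numerical Examples}\label{sec:examples}
All values in this section are obtained from closed-form expressions.

\subsection{Time-invariant game}
Consider the two-agent Cournot costs $\C_i(x)=x_i(x_i/2+\beta_ix_{-i}-c_i)+1$ used in \cite{wang}. While the constraints are inactive, the proximal best response obeys
\begin{equation*}
u_{t+1}=\frac1{1+\lambda}\begin{pmatrix}\lambda&-\beta_1\\-\beta_2&\lambda\end{pmatrix}u_t.
\end{equation*}
For $\beta=(1,-1)$ we have $m=L=\rho=1$. With $\lambda=0$ the error turns by a right angle in each episode and never shrinks. With $\lambda=m\rho^2=1$ it shrinks by exactly $q=1/\sqrt2$. For $\beta=(2,-1)$ we have $m=1/2$, $L=2$ and $\rho=4$. The spectral radius is $\sqrt2$ for $\lambda=0$ and $\sqrt{66}/9\approx0.90$ for $\lambda=m\rho^2=8$. The proximal term thus stabilizes both games in which \cite{wang} observed that best response fails.

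\subsection{Time-varying games}
Table~\ref{tab} lists the coefficients of $V_T$. Near the threshold $\rho=1$, the proximal rule already gives a much smaller bound than \cite{wang}. At $\rho=10$, the guarantee of the reflected rule is more than fifty times smaller than the best one possible under current feedback.

\begin{table}[t]
\centering
\caption{Coefficient of $V_T$ in the tracking error.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\rho$&Plain \cite{wang}&Proximal&Reflected&Lower bound\\
&&($=\Gamma_{\rm cur}$)&&on $\Gamma_{\rm rec}$\\
\midrule
0.5&4&3.27&10.56&2.25\\
0.9&100&9.13&18.06&3.61\\
1&none&11.66&20.25&4\\
4&none&1122&144&25\\
10&none&40602&729&121\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We showed that regularized best responses track the equilibrium of time-varying strongly monotone games at any coupling strength. Under current feedback the minimax tracking constant equals \eqref{eq:exact}. Revisiting one previous cost reduces its order from $\rho^4$ to $\rho^2$, and a longer recall improves it by at most a constant factor. Both algorithms have dynamic regret linear in the variation of the game.

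Three questions remain open. The constant $\Gamma_{\rm rec}$ is determined only up to a factor $6.25$. The lower bounds use action spaces whose dimension is large, although independent of $T$, so smaller constants may be possible for scalar actions. Finally, unlike the plain best response, our rules need a common weight computed from bounds on the game, and we do not know whether the same constants can be attained without this knowledge.

\end{document}
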